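\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\mb}{mb}
\DeclareMathOperator{\Do}{do}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ci}{\perp\!\!\!\perp}

\title{A Short Proof of Soundness for the Proximal ID Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden confounders can sometimes be overcome through the structure of a causal graph, and sometimes through proxies. The proximal ID algorithm of Shpitser, Wood-Doughty and Tchetgen Tchetgen uses both, and its soundness proof rests on the theory of the ordinary ID algorithm. We give a short proof directly from the g-formula. The fixing step holds because a $2\times 2$ table of densities has rank at most one. The proximal step holds because one residual, within each covariate stratum, depends only on the hidden confounder. The proof uses no graphical separation criterion, no Markov property of mixed graphs, and no do-calculus. It covers arbitrary hidden variable graphs, control proxies before or after treatment, and repeated use of the same proxy.
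\end{abstract}

\section{Introduction}
\label{sec:intro}

A causal effect is identified when the causal model and the observed distribution determine it. If all variables are observed, the g-formula identifies every interventional distribution \citep{robins86,pearl09}. If some are hidden, the ID algorithm finds exactly those distributions that the graph alone identifies \citep{tian02,tian03,shpitser06,huang06}. It can be written as a product over districts, with each factor computed by a sequence of divisions called fixing operations \citep{richardson23}.

Proximal causal inference goes beyond what the graph alone provides. Given two suitable proxies of a hidden confounder, it recovers the effect by solving an integral equation \citep{miao18a,miao18b}. \citet{swt23}, henceforth SWT, allow such an equation to replace a fixing operation at any stage of the ID algorithm. Their main result, Theorem 5 in the arXiv version whose numbering we follow, is that the resulting \emph{proximal ID algorithm} is sound. \citet{schott26} extends the algorithm to further kinds of bridge function.

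SWT derive the proximal step and import both the district factorization and the soundness of fixing. Most of the machinery lies in this last import. Existing treatments obtain it from Markov properties of kernels on mixed graphs \citep{richardson23} or from separation in single world intervention graphs \citep{srr22,zhao25}. The older form of the ID algorithm relies instead on a formula for district factors along a topological order \citep{tian03}.

We show that none of this machinery is needed. The densities before and after an intervention on one vertex differ in a single district factor, as observed by \citet{tian02}. We never compute that factor. Summing out the variables on which it does not depend gives a second pair of densities, and the fixing formula follows by cross-multiplication.

We treat the proximal step in \S\ref{sec:proximal} and the graphical facts in \S\ref{sec:id}. In \S\ref{sec:new} we state the algorithm and the theorem, record how we read some slips in the printed definitions, and compare proofs. We conclude in \S\ref{sec:conclusions}. Appendix~\ref{app:proof} derives the theorem from the three lemmas. Appendix~\ref{app:examples} contains counterexamples and is not part of the proof.

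\section{Notation and Proximal Causal Inference}
\label{sec:proximal}

Let $\G$ be a directed acyclic graph (DAG) on a finite set $N=V\cup U\cup L$. The variables in $V$ are observed. Those in $U\cup L$ are hidden, and proxies may be used for those in $U$. Each variable is a function of its parents and its own noise term, and the noise terms are independent. We write $X(j)$ for the value of $X$ when a variable $J$ is set to $j$. \emph{Consistency} is the fact that $X(j)=X$ when $J=j$. We do not distinguish a vertex from the set containing it.

We work with densities under the same conventions as SWT. Sums over continuous variables are integrals, and identities between densities hold almost everywhere. Values that are conditioned on have positive density. For a continuous treatment, conditional densities are taken in versions that obey consistency and the assumed independences at those values; see \citet{gill01} on this convention.

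\subsection{A Single Proximal Step}

Consider a treatment $J$, outcomes $R$, control proxies $Z$, outcome-inducing proxies $M^*$, hidden variables $U^*$, and covariates $T$ with $T(j)=T$. The set $T$ may contain some of the control proxies. Put $C=T\setminus Z$. The following are assumed for every $j$.

\begin{assumption}[proxy independence]
\label{a:proxy}
\begin{align}
R(j)&\ci Z(j)\mid J,U^*,C, \label{eq:z}\\
M^*&\ci J,Z(j)\mid U^*,C. \label{eq:m}
\end{align}
\end{assumption}

\begin{assumption}[ignorability and positivity]
\label{a:ignore}
We have $p(j\mid u,c)>0$ and
\begin{equation}
R(j)\ci J\mid U^*,C. \label{eq:ignore}
\end{equation}
\end{assumption}

\begin{assumption}[outcome bridge function]
\label{a:bridge}
A function $b$ solves
\begin{equation}
p(r\mid j,z,c)=\sum_m b(m,r,j,c)\,p(m\mid j,z,c). \label{eq:bridge}
\end{equation}
\end{assumption}

\begin{assumption}[completeness]
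\label{a:complete}
For each $(j,c)$, if $v\in L^2$ and $\sum_u v(u)\,p(u\mid j,z,c)=0$ for almost all $z$, then $v(U^*)=0$ almost surely given $(j,c)$.
\end{assumption}

The solution $b$ need not be unique. As is tacit in SWT, we require of the solution used that its integrals converge absolutely, and that the function to which completeness is applied, $\Delta(u)$ below, lies in $L^2$. Their derivation applies completeness to the same function. Both requirements are automatic for finite state spaces.

\begin{lemma}[proximal step]
\label{lem:prox}
Under Assumptions \ref{a:proxy}--\ref{a:complete},
\[
p(R(j)=r,\,T(j)=t)=\sum_m b(m,r,j,c)\,p(m,t).
\]
\end{lemma}

\begin{proof}
Fix $j,r,c$. For any further conditioning information $e$, define the residual
\[
\Delta(e)=p(R(j)=r\mid e,c)-\sum_m b(m,r,j,c)\,p(m\mid e,c).
\]
It is linear in the conditional law, so dropping part of $e$ averages $\Delta$ over that part. Take $e=(J=j',Z(j)=z,U^*=u)$. The first term is free of $z$ by \eqref{eq:z}, and then of $j'$ by \eqref{eq:ignore}. The second is free of both by \eqref{eq:m}. Hence
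\begin{equation}
\Delta(J=j',Z(j)=z,u)=\Delta(u). \label{eq:residual}
\end{equation}
By consistency, \eqref{eq:bridge} says that $\Delta(J=j,Z(j)=z)=0$. Averaging \eqref{eq:residual} over $u$ at $j'=j$ therefore gives $\sum_u\Delta(u)\,p(u\mid j,z,c)=0$. By completeness and positivity, $\Delta(U^*)=0$ almost surely given $c$.

So the left side of \eqref{eq:residual} vanishes almost surely. The variables $Z\cap T$ are unaffected by treatment and thus form part of $Z(j)$, so averaging gives $\Delta(Z\cap T=z_0)=0$. Multiply by $p(t)$, where $t=(z_0,c)$, and use $T(j)=T$.
\end{proof}

\section{The ID Algorithm}
\label{sec:id}

For disjoint sets $E$ and $W$, let $p_W(E)$ denote $p(x_E\mid\Do(x_W))$, viewed as a function of a configuration $x$. Let $f_i$ be the density of variable $i$ at $x_i$ when its parents are set to their values in $x$. Since the noise terms are independent, the chain rule gives the g-formula
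\begin{equation}
p_W(N\setminus W)=\prod_{i\notin W}f_i. \label{eq:g}
\end{equation}
Let $\an_W(E)$ be the set of vertices with a directed path to $E$ that avoids $W$. Let $\de_W(J)$ be the set of vertices reached from $J$ by a directed path that avoids $W$. Paths of length zero count.

For $O\subseteq N$, the \emph{latent projection} $\G(O)$ has vertex set $O$ \citep{verma90}. It has an edge $i\to k$ if $\G$ has a path $i\to\cdots\to k$, and an edge $i\leftrightarrow k$ if $\G$ has a path $i\leftarrow\cdots\leftarrow h\to\cdots\to k$, in both cases with all interior vertices outside $O$. We write $\pa_O(E)$ for the set of parents in $\G(O)$ of members of $E$, and $\G(O)_S$ for the subgraph induced on $S$. A \emph{district} is a connected component under bidirected edges.

The next lemma is due in substance to \citet{tian02,tian03}.

\begin{lemma}[factorization]
\label{lem:factor}
\leavevmode
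\begin{enumerate}
\item[(a)] If $W\subseteq W'$ and $\an_W(E)\cap W'=\emptyset$, then $p_{W'}(E)=p_W(E)$.
\item[(b)] Fix $O\subseteq V$ and put $Q[E]=p_{O\setminus E}(E)$ for $E\subseteq O$. Then $Q[E]=p_{\pa_O(E)\setminus E}(E)$.
\item[(c)] If $E,F\subseteq O$ are disjoint and no bidirected edge of $\G(O)$ joins them, then $Q[E\cup F]=Q[E]\,Q[F]$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex outside $\an_W(E)\cup W$ has no child in $\an_W(E)$. Sum these vertices out of \eqref{eq:g}, children first. Each contributes $1$, leaving
\begin{equation}
p_W(E)=\sum_{x_{\an_W(E)\setminus E}}\ \prod_{i\in\an_W(E)}f_i. \label{eq:prune}
\end{equation}
This gives (a), where $\an_{W'}(E)=\an_W(E)$. Part (b) is a case of (a), since every directed path from $O\setminus E$ to $E$ meets $\pa_O(E)\setminus E$.

For (c), let $\bar E=\an_{O\setminus E}(E)$. It consists of the vertices with a directed path to $E$ that meets $O$ only at its last vertex, so $\overline{E\cup F}=\bar E\cup\bar F$. This union is disjoint: two such paths from one vertex to $E$ and to $F$ would, from their last common vertex on, form a bidirected edge. The factors indexed by $\bar E$ involve only variables in $\bar E\cup O$, and likewise for $\bar F$. No variable in $O$ is summed, so the sum \eqref{eq:prune} for $Q[E\cup F]$ splits into those for $Q[E]$ and $Q[F]$.
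\end{proof}

Now let $S,W\subseteq V$ be disjoint, and put $O=S\cup W$. The conditional graph $\G(S,W)$ is $\G(O)$ without the edges that have an arrowhead in $W$.\footnote{SWT reach this graph by alternating projections with deletions of edges. The order is immaterial. Projecting onto a set and then onto a subset equals projecting onto the subset \citep[Proposition 5.8]{bongers21}. Deletion commutes with projection because a vertex of $W$ is never projected out, and so is never interior to a path that defines an edge.} Let $J\in S$, and let $D\subseteq S$ be its district in this graph. The vertex $J$ is \emph{fixable} if $D\cap\de_W(J)=\{J\}$. Its \emph{blanket} is
\[
\mb(J)=\bigl(D\cup\pa_O(D)\bigr)\setminus(W\cup J).
\]

\begin{lemma}[fixing]
\label{lem:fix}
If $J$ is fixable in $\G(S,W)$ and $B=\mb(J)$, then
\[
p_{W\cup J}(S\setminus J)\;p_W(B\cup J)=p_W(S)\;p_W(B).
\]
Thus $p_{W\cup J}(S\setminus J)=p_W(S)/p_W(J\mid B)$ wherever $p_W(B\cup J)>0$.
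\end{lemma}

\begin{proof}
Let $q=Q[S\setminus D]$, and let $q'$ be the sum of $q$ over the variables in $S\setminus(B\cup J)$. Then
\begin{equation}
\begin{aligned}
p_W(S)&=Q[D]\;q, &\qquad p_{W\cup J}(S\setminus J)&=Q[D\setminus J]\;q,\\
p_W(B\cup J)&=Q[D]\;q', &\qquad p_{W\cup J}(B)&=Q[D\setminus J]\;q'.
\end{aligned}
\label{eq:table}
\end{equation}
The first row is Lemma~\ref{lem:factor}(c). Summing it gives the second, because $Q[D]$ and $Q[D\setminus J]$ involve only $B\cup J\cup W$ by Lemma~\ref{lem:factor}(b). The two diagonal products in \eqref{eq:table} are equal.

It remains to replace $p_{W\cup J}(B)$ by $p_W(B)$. A directed path from $J$ to $B$ avoiding $W$ would end in $D\setminus J$ or extend by an edge of $\G(O)$ into $D$. This contradicts fixability or acyclicity. So $J\notin\an_W(B)$, and Lemma~\ref{lem:factor}(a) applies.
\end{proof}

\section{The Proximal ID Algorithm}
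\label{sec:new}

\subsection{The General Case}

Let $A,Y\subseteq V$ be disjoint sets of treatments and outcomes, and let $M\subseteq V\setminus(A\cup Y)$ be the set of available outcome-inducing proxies. Put $V^*=V\setminus M$ and $Y^*=V^*\cap\an_A(Y)$. Equivalently, $Y^*$ consists of the vertices with a directed path to $Y$ in $\G(V^*)$ that avoids $A$.

The algorithm runs once for each district $D$ of $\G(V^*)_{Y^*}$. It keeps a set $W$ of fixed vertices and two stored functions, the \emph{inductive margin} on a set $I$ and the \emph{reusing margin} on a set $K$. These are meant to equal $p_W(I)$ and $p_W(K)$, and we denote them so in the updates. Initially $W=\emptyset$ and $I=K=V$, and both functions are $p(V)$. A step at a vertex $J$ updates both margins and then adds $J$ to $W$.

\subsubsection{The Fixing Step}

A margin on a set $S$ has two updates that use no proxies. If $J\in S$ is fixable in $\G(S,W)$, the margin may be replaced by
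\begin{equation}
p_W(S)\,/\,p_W(J\mid\mb(J)), \qquad\text{on the set } S\setminus J. \label{eq:fix}
\end{equation}
For any $J$, it may be replaced by its marginal
\begin{equation}
p_W(S\setminus\de_W(J)), \qquad\text{on the set } S\setminus\de_W(J). \label{eq:drop}
\end{equation}
In every step, the reusing margin is updated by \eqref{eq:fix} if possible and by \eqref{eq:drop} otherwise. In a fixing step, the inductive margin is updated by \eqref{eq:fix}. We also permit \eqref{eq:drop} for the inductive margin. This only enlarges the set of allowed runs, and it handles vertices that an earlier step removed from $I$.

\subsubsection{The Proximal Causal Inference Step}

For $J\in I$, choose $M^*\subseteq M$, $U^*\subseteq U$ and $Z\subseteq I\setminus(M^*\cup J)$. Put
\[
R=(I\cap\de_W(J))\setminus(M^*\cup Z\cup J),\qquad T=I\setminus(M^*\cup\de_W(J)).
\]
The step is allowed if two conditions hold.
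\begin{enumerate}
\item[(P1)] The set $M^*\cup J\cup T\cup Z$ is contained in $I$ or in $K$.
\item[(P2)] For every $x_W$, Assumptions \ref{a:proxy}--\ref{a:complete} hold in the model obtained by the intervention $\Do(x_W)$.
\end{enumerate}
Condition (P2) corresponds to Assumptions 5.10--5.13 of SWT. The algorithm selects a solution $b$ of the bridge equation, by any rule that depends only on that equation. It replaces the inductive margin by
\begin{equation}
\sum_{x_{M^*}}b(x_{M^*},x_R,x_J,x_{T\setminus Z},x_W)\;p_W(M^*\cup T),\qquad\text{on the set } R\cup T. \label{eq:prox}
\end{equation}

An ordering of $V^*\setminus D$ is \emph{admissible} if a step of one of the two kinds can be taken at each of its vertices in turn, with $D$ remaining in $I$.

\begin{theorem}[proximal ID algorithm; SWT, Theorem 5]
\label{thm:main}
Suppose that $V^*\setminus D$ has an admissible ordering for every district $D$ of $\G(V^*)_{Y^*}$. Then $p(Y(a))$ is identified from $p(V)$, and
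\begin{equation}
p(Y(a))=\sum_{x_{Y^*\setminus Y}}\ \prod_D p(x_D\mid\Do(s_D)), \label{eq:main}
\end{equation}
where $s_D$ is the restriction of $x$ to $\pa_{V^*}(D)\setminus D$, with $x_A=a$. Each factor is the marginal on $D$ of the last inductive margin in the run for $D$.
\end{theorem}

As in SWT, identification is within the causal models for the graph that satisfy the conditions of the chosen steps. The proof is in Appendix~\ref{app:proof}.

\subsection{A Note On The Hypotheses}
\label{sec:reading}

The printed definitions in the arXiv version of SWT need interpretation in four places. In each we take the meaning used in their own derivations. The literal alternatives make the result false.

\begin{enumerate}
\item Their Assumption 5.11 omits $U^*$ from the conditioning set of \eqref{eq:ignore}. Their proof and their sufficient graphical condition both include it.
\item Their completeness condition places ``for all'' treatment and covariate values inside the hypothesis. Their proof applies it at each such value separately, as in Assumption~\ref{a:complete} and in \citet{schott26}.
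\item Their formula for $T$ would include $J$ and the control proxies that descend from $J$. The text after their Theorem 4 explains that such proxies leave the inductive margin. Since the factor for $D$ is read from that margin, they cannot belong to $D$. Our definition of admissibility makes this explicit.
\item The collider paths defining their blanket must have an arrowhead at $J$, as in their worked examples. This gives $\mb(J)$ above. Otherwise \eqref{eq:fix} would fail in the graph $J\to Y$.
\end{enumerate}
Appendix~\ref{app:examples} gives counterexamples for the first three points.

\subsection{A Note On Earlier Proofs}

The main saving is in Lemma~\ref{lem:fix}. The justification of fixing described by SWT uses two independences. The first is ignorability of $J$ given all its non-descendants, and the second reduces the non-descendants to the blanket. Each needs a separation argument and a Markov property that turns separation into independence. \citet[Proposition 1]{zhao25} gives a proof along these lines. The first row of \eqref{eq:table} appears in \citet{tian02}, who then evaluate $Q[D]$ by a separate product formula along a topological order. The second row of \eqref{eq:table} replaces both the separation arguments and that formula. We have not seen this use of it elsewhere.

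Lemma~\ref{lem:fix} is also proved for an arbitrary margin $p_W(S)$ directly from the DAG. The induction therefore carries no Markov property from step to step, and one lemma serves both margins whichever proxies have been used.

In Lemma~\ref{lem:prox}, the use of completeness is due to \citet{miao18a}, and viewing a bridge equation as a vanishing conditional residual is standard \citep{miao18b}. The saving here is smaller. SWT derive four auxiliary independences and use them to transform both sides of the bridge equation, and \citet{schott26} adapts their derivation. Keeping $R(j)$ inside the residual lets the single identity \eqref{eq:residual} do this work.

\section{Conclusions}
\label{sec:conclusions}

Soundness of the proximal ID algorithm follows from the pruned g-formula \eqref{eq:prune}, the table \eqref{eq:table}, and the residual identity \eqref{eq:residual}. With no proximal steps, the same argument proves soundness of the ordinary ID algorithm in its fixing form. We have not addressed the separate question, left open by SWT, of whether the proximal ID algorithm is complete.

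\appendix

\section{Proofs}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that the stored functions are computed from $p(V)$ and equal $p_W(I)$ and $p_W(K)$. This holds at the start. Suppose it holds before a step at $J$.
\begin{itemize}
\item Update \eqref{eq:fix} gives $p_{W\cup J}(S\setminus J)$ by Lemma~\ref{lem:fix}.
\item Update \eqref{eq:drop} gives $p_{W\cup J}(S\setminus\de_W(J))$ by Lemma~\ref{lem:factor}(a).
\item Update \eqref{eq:prox} gives $p_{W\cup J}(R\cup T)$ by Lemma~\ref{lem:prox}, applied after $\Do(x_W)$. There $T(j)=T$, because $T$ is disjoint from $\de_W(J)$.
\end{itemize}
The first two updates use only a stored function. In the third, the left side of the bridge equation comes from $p_W(I)$. The density on its right side and $p_W(M^*\cup T)$ come from a stored margin by (P1). This completes the induction.

Now take $O=V^*$ in Lemma~\ref{lem:factor}. The run for $D$ ends with $W=V^*\setminus D$ and $D\subseteq I$, so it identifies $Q[D]$. By part (b), $Q[D]=p(x_D\mid\Do(s_D))$ when $x_A=a$. Since $A\subseteq V^*\setminus Y^*$ and $\an_A(Y^*)\cap V^*=Y^*$, parts (a) and (c) give
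\[
p_A(Y^*)=Q[Y^*]=\prod_D Q[D].
\]
Summing over $x_{Y^*\setminus Y}$ gives \eqref{eq:main}.
\end{proof}

\section{Counterexamples To The Literal Readings}
\label{app:examples}

The examples are numbered as in \S\ref{sec:reading}. All variables are binary. In each, $W=C=\emptyset$, $R=\{Y\}$, $U^*=U$, $M^*=M$, and the graph contains $J\to Y$.

\paragraph{1. Ignorability without $U^*$.}
Let $L_1,L_2$ be independent hidden fair bits, and put $J=L_1$ and $Y=L_2$. Let $U=1$ with probability $3/4$ if $L_1=L_2=1$, and with probability $1/2$ otherwise. Put $Z=M=U$. Then $Y(j)\ci J$, and every assumption other than \eqref{eq:ignore} holds, with $b(m,y,j)=p(y\mid j,U=m)$. The true value of $p(Y(1)=1)$ is $1/2$, but \eqref{eq:prox} returns
\[
\tfrac{9}{16}\cdot\tfrac35+\tfrac{7}{16}\cdot\tfrac13=\tfrac{29}{60}.
\]

\paragraph{2. Completeness pooled over treatment values.}
Let $U$ be a fair bit, let $J$ be $U$ flipped with probability $1/4$, and put $Y=U$. Let $Z$ and $M$ be fair bits independent of everything else. If $\mathbb{E}[v(U)\mid j,z]=0$ for all $j$ and $z$, then $v=0$. Assumptions \ref{a:proxy}--\ref{a:bridge} hold with $b=p(y\mid j)$. Again $p(Y(1)=1)=1/2$, but \eqref{eq:prox} returns $3/4$.

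\paragraph{3. A post-treatment control proxy in the target.}
Take $U$ and $J$ as in the previous example, and let $Y$ and $M$ be fair bits independent of everything else. Let $Z$ have parents $J$ and $U$. In one model, put $Z=U$. In a second, put $Z=U$ when $J=0$. When $J=1$, let $Z=1$ with probability $2/3$ if $U=1$, and with probability $1$ if $U=0$. Both models satisfy Assumptions \ref{a:proxy}--\ref{a:complete} with $b=1/2$. They have the same observed law, since $p(Z=1\mid J=1)=3/4$ in each. But $p(Z(1)=1)$ is $1/2$ in the first and $5/6$ in the second, so $p(Y(j),Z(j))$ is not identified.

\end{document}
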